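# The Condition Number of STFT Phase Retrieval and the Best Window Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how strongly bounded noise can be amplified when a Gaussian random signal of length $N$ is recovered from its short-time Fourier transform (STFT) magnitude. For a standard window of length $W$, the condition number is $\max(N/W,\sqrt W)$ if the window has a jump at one of its ends, and $\max(N/W,W)$ otherwise. The best length is therefore $N^{2/3}$ for a rectangular window and $N^{1/2}$ for a Hann window. Earlier guarantees depend on the smallest value of the window's ambiguity function, which is often zero. We show that the relevant quantity is its largest value away from the origin. The optimal error is attained by the global minimizer of the empirical risk, and also by an algorithm consisting of two semidefinite programs.

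## I. Introduction

Recovering a signal from its STFT magnitude is the basic inverse problem of ptychography and of several methods in pulse characterization and audio processing. The experimenter often chooses the shape of the window and its length $W$. This paper asks how that choice affects the sensitivity to noise.

The question is suggested by the work of Bendory, Eldar and Boumal [1]. Their least-squares method deconvolves the $2W-1$ central diagonals of $xx^*$. It requires an *admissible* window, meaning that no Fourier coefficient of the deconvolution filters vanishes, and they tabulate the smallest such coefficient. Their error bound improves with $W$ and reaches zero once $W$ exceeds $N/2$. One might infer that the smallest coefficient governs the conditioning, and that longer windows are better.

We show that both inferences fail for the Gaussian signals used in the experiments of [1]. Up to logarithmic factors, the answer is as follows.

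| Window | Condition number | Best $W$ | Best value |
|---|---|---|---|
| Jump at an end (rectangular, Hamming, truncated Gaussian) | $\max(N/W,\sqrt W)$ | $N^{2/3}$ | $N^{1/3}$ |
| Zero at both ends (sine, Hann, Blackman) | $\max(N/W,W)$ | $N^{1/2}$ | $N^{1/2}$ |

In both cases the condition number is, to the same accuracy, $(1-\mu^2)^{-1/2}$. Here $\mu$ is the largest correlation between the window and a nontrivial time-frequency shift of itself. Admissibility plays no role. For Hann and Blackman windows, the answer is unchanged when adjacent windows are up to $W/\operatorname{polylog}N$ samples apart.

Uniqueness for generic signals is well understood [2], [3], but the known stability bounds do not determine the dependence on $W$. The bound of Iwen, Preskitt, Saab and Viswanathan [4] contains the factors $(N/W)^2$, $1/\min_n|x[n]|^2$ and the condition number of the deconvolution. The extensions [5], [6] and the estimates of Alaifari and Wellershoff [7] also invert a linear system of this type. Forstner et al. [8] observed that symmetric windows are never admissible for even $N$, and restored the lost coefficients when at most one per diagonal is missing. For the Gaussian window on the real line, Jaming and Rathmair [9] used two semidefinite programs (SDPs) to obtain an error proportional to the fourth root of the noise level.

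Lower bounds were proved by Iwen, Merhi and Perlmutter [10], who asked for matching algorithms and windows. Their bounds use signals constructed to have near-gaps, and they decrease with $W$. We know of no earlier matching bounds for standard windows.

Our method uses the signal as the window of a second Gabor system. Low-pass parts of the diagonals of $xx^*$ determine the Gram matrix of this system, and each null vector of the Gram matrix gives a *linear* equation for $x$. Positivity then allows us to discard the coefficients that the window suppresses.

Several ingredients have precedents. Reading equations from the kernel of a moment matrix goes back to Pisarenko [11], and has noncommutative versions in [12], [13]. Our treatment of missing coefficients is an uncertainty argument in the style of Donoho and Stark [14]. The second SDP is a form of reweighting, used for phase retrieval in [15]. The lower bound exploits slowly varying phases, an instability identified for wavelets in [16]. Frame bounds for random Gabor systems were studied in [17], and our proof of the version we need uses the iteration method of [18].

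Section II formulates the problem. Section III explains the Gram matrix method in the noiseless case, and Section IV gives the stable algorithm. Section V states the main results, which are proved in Section VI and the Appendix. Section VII discusses their limits.

We write $j=\sqrt{-1}$, $\omega=e^{2\pi j/N}$ and $[a]=\{0,\dots,a-1\}$. Signal indices are taken modulo $N$, and $\mathbf e_n$ are the standard basis vectors. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For an orthogonal projector $P$, we put $P^\perp=I-P$. Positive constants $c,C$ may change from line to line and depend only on the profile $\gamma$ of Definition II.2. Except in Section III, $N$ is assumed large in terms of $\gamma$.

## II. Problem Formulation

For $\lambda=(\ell,k)\in\mathbb Z_N^2$, define the time-frequency shift $(S_\lambda v)[n]=\omega^{kn}v[n-\ell]$. The product $S_\lambda S_{\lambda'}$ is a unimodular multiple of $S_{\lambda+\lambda'}$, and

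$$S_\lambda S_{\lambda'}S_\lambda^*=\omega^{k\ell'-k'\ell}S_{\lambda'}.\tag{II.1}$$

The matrices $S_\lambda/\sqrt N$ form an orthonormal basis of $\mathbb C^{N\times N}$.

Fix a window $g$ with $\|g\|=1$. For a matrix $H$, put

$$Z_H[\lambda]=(S_\lambda g)^*H\,S_\lambda g,\qquad A_H(\lambda)=\operatorname{tr}(S_\lambda H).$$

For a vector $x$, we abbreviate $Z_x=Z_{xx^*}$ and $A_x=A_{xx^*}$. Thus $Z_x$ is the squared STFT magnitude of [1], up to reflection of the window. The *ambiguity function* $A_x$ lists the Fourier coefficients of the circular diagonals of $xx^*$. A window is admissible exactly when $A_g(\ell,k)\ne0$ for all $|\ell|<W$ and all $k$.

The hop $L$ divides $N$. We observe an array $Y$ satisfying

$$\|Y-Z_x\|_{(L)}\le\varepsilon,\qquad \|Z\|_{(L)}^2:=L\sum_{m\in[N/L]}\sum_{k\in[N]}|Z[mL,k]|^2.\tag{II.2}$$

A *Gaussian signal* has independent centered Gaussian entries of variance $1/N$, either all real or all circular complex. Then $\mathbb E\|x\|^2=1$ and $2\le\mathbb E\|Z_x\|_{(L)}^2\le3$, so $\varepsilon$ is a relative noise level for every $g$ and $L$.

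**Definition II.1.** Let $d(u,x)=\min_\phi\|u-e^{j\phi}x\|$. The *condition number* $\operatorname{cond}(x)$ is the least $K\in[0,\infty]$ such that

$$d(u,x)\le K\|Z_u-Z_x\|_{(L)}\quad\text{for all }u\in\mathbb C^N.$$

The noiseless empirical risk of [1] is $\|Z_u-Z_x\|^2_{(L)}/(2L)$. Hence $\operatorname{cond}(x)$ describes the best global quadratic lower bound on that loss.

**Definition II.2.** A *profile* is a function $\gamma\in C^\infty[0,1]$ that is positive on $(0,1)$. Its *order* is the least $p\ge0$ with $\gamma^{(p)}(0)\neq0$ or $\gamma^{(p)}(1)\ne0$, and is assumed finite. The associated *standard window of length* $W\le N/2$ is $g[n]=c_W\gamma(n/W)$ for $n\in[W]$, and zero elsewhere. The normalizing constant satisfies $c_W^2\asymp1/W$.

Rectangular, Hamming, Kaiser and truncated Gaussian windows have order $0$. The sine window has order $1$, and Hann and Blackman windows have order $2$. We set

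$$\kappa=\begin{cases}\max(N/W,\sqrt W),&p=0,\\ \max(N/W,W),&p\ge1,\end{cases}\qquad\quad \mu=\max_{\lambda\ne0}|A_g(\lambda)|.$$

Finally, we recall the aliased deconvolution identity (see [6]). Expanding $gg^*=N^{-1}\sum_\lambda\overline{A_g(\lambda)}S_\lambda$ and using (II.1) gives

$$Z_H[m,k']=\frac1N\sum_{\ell,k}(\overline{A_g}A_H)(\ell,k)\,\omega^{k'\ell-km}.$$

By Parseval's identity,

$$\|Z_H\|_{(L)}^2=\sum_{\ell\in\mathbb Z_N}\ \sum_{k\bmod N/L}\Big|\sum_{r\bmod L}(\overline{A_g}A_H)(\ell,k+rN/L)\Big|^2.\tag{II.3}$$

## III. Uniqueness from Low-Pass Diagonals

The interpolation step proposed in [1] for $L>1$ aims at the low-pass part of each central diagonal of $xx^*$. These data are the values of $A_x$ on a box around the origin. We first show that a small box suffices.

For $B\subset\mathbb Z_N^2$, let $\rho_B=|B|/N$. Let $\Phi_B(u)$ be the matrix with columns $\rho_B^{-1/2}S_\lambda u$, $\lambda\in B$, and define the linear map

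$$G_B(H)=\rho_B^{-1}\big[\operatorname{tr}(S_\lambda^*S_{\lambda'}H)\big]_{\lambda,\lambda'\in B}.$$

Then $G_B(uu^*)=\Phi_B(u)^*\Phi_B(u)$, so $G_B$ preserves positive semidefiniteness. The $(\lambda,\lambda')$ entry of $G_B(H)$ is a known unimodular multiple of $\rho_B^{-1}A_H(\lambda'-\lambda)$. We denote by $P_B$ the projector onto the range of $G_B(xx^*)$.

**Proposition III.1.** *Let $1\le a,b<N$ and $B=[a+1]\times[b+1]$. Suppose that the vectors $S_\lambda x$, $\lambda\in[a]\times[b]$, span $\mathbb C^N$. Then the solutions of the linear system*

$$\Phi_B(u)P_B^\perp=0$$

*are exactly the multiples of $x$. If $ab\ge N$, almost every $x$ satisfies the spanning condition.*

*Proof.* The system holds if and only if some matrix $T$ satisfies $TS_\lambda x=S_\lambda u$ for all $\lambda\in B$. In that case, for $\nu\in\{(1,0),(0,1)\}$ and $\lambda\in[a]\times[b]$,

$$TS_\nu S_\lambda x=S_\nu S_\lambda u=S_\nu TS_\lambda x.$$

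Thus $T$ commutes with translation and modulation. It is therefore scalar, and $u=Tx$ is a multiple of $x$.

Spanning is the nonvanishing of some minor, so one example proves the last claim. Take $x=\sum_{0\le ia<N}\mathbf e_{ia}$. It has $\lceil N/a\rceil\le b$ spikes, which $b$ consecutive modulations separate by the Vandermonde determinant. The $a$ translations then give every basis vector. ∎

The projector $P_B$ and the norm $\|x\|^2=A_x(0)$ are computed from $A_x(\ell,k)$ with $|\ell|\le a$ and $|k|\le b$. By Hermitian symmetry, these are at most $(2a+1)(2b+1)$ real numbers. When $a,b$ are large and $ab\approx N$, about $4N$ numbers therefore determine $x$ by linear algebra.

## IV. A Stable Algorithm

For stability, we enlarge the box by logarithmic factors. Put

$$\delta=\log^{-3}N,\qquad V=\delta^{-p-3},\qquad a=\lfloor W/4\rfloor,\qquad b=\lceil VN/W\rceil,$$

$$B_1=[a]\times[b],\qquad B_2=[2a]\times[2b],\qquad B_3=[a]\times\mathbb Z_N.$$

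We write $G_i,P_i,\Phi_i,\rho_i$ for the objects attached to $B_i$. Note that $\rho_2=4\rho_1\asymp V$ and $\rho_3=a$. Set $\theta_1=\theta_2=\kappa^2$. Set $\theta_3=1$ if $p=0$, and $\theta_3=0$ otherwise. The third box collects the high-frequency information supplied by a jump in the window.

> **Algorithm 1.** Two-stage Gram matrix recovery
>
> **Input:** The data $Y$ and the bound $\varepsilon$ in (II.2).
>
> **Output:** An estimate $\hat x$.
>
> 1. Find any $X_1$ in $\mathcal K=\{X\succeq0:\|Z_X-Y\|_{(L)}\le\varepsilon\}$.
> 2. Let $\hat P_i$ project onto $N$ leading eigenvectors of $G_i(X_1)$.
> 3. Let $X_2$ minimize $N^{-1}\sum_i\theta_i\operatorname{tr}\big(\hat P_i^\perp G_i(X)\big)$ over $X\in\mathcal K$.
> 4. Return $\hat x=\sqrt{\operatorname{tr}X_2}\,v$, where $v$ is a unit principal eigenvector of $X_2$.

Step 1 is the usual relaxation [1], [2], and its feasible set is too large for our purpose. To see this, take $L=1$ and average the two rank-one matrices generated by $S_{(0,\pm1)}x$. This multiplies $A_x(\ell,k)$ by $\cos(2\pi\ell/N)$. The relative change in the data is only $O((W/N)^2)$, although the average is far from $xx^*$ for a typical $x$. Step 3 penalizes such mixtures.

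## V. Theory

The first result is a lower bound for arbitrary windows. Its constants are absolute.

**Theorem V.1.** *Let $g\in\mathbb C^N$ be any unit vector and let $x$ be a Gaussian signal. With probability at least $1-1/N$, for every $L$ dividing $N$ and every $\varepsilon>0$ there is a signal $u$ with*

$$\|Z_u-Z_x\|_{(L)}\le\varepsilon,\qquad d(u,x)\ge c\min\Big\{1,\frac{\varepsilon}{\sqrt{1-\mu^2}\,\log N}\Big\}.$$

*Proof.* See Section VI-A.

The data $Y=Z_x$ are consistent with both signals, so every estimator errs by at least $d(u,x)/2$ on one of them. Our main result is a matching upper bound.

**Theorem V.2.** *For every profile $\gamma$ of order $p$ there is a constant $C_0$ with the following property. Let $g$ be its standard window of length $W$, where $\log^{C_0}N\le W\le N/2$. Suppose that either*

- *$L=1$, or*
- *$p\ge2$ and $L\le W/\log^{C_0}N$.*

*Then a Gaussian signal $x$ satisfies both of the following with probability at least $1-1/N$.*

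1. *For all $\varepsilon\ge0$ and all $Y$ obeying (II.2), every possible output of Algorithm 1 satisfies $d(\hat x,x)\le\kappa\,\varepsilon\log^{C_0}N$.*
2. *$\operatorname{cond}(x)\le\kappa\log^{C_0}N$.*

*Proof.* See Section VI-B.

A global minimizer $u$ of $\|Z_u-Y\|_{(L)}$ has $\|Z_u-Z_x\|_{(L)}\le2\varepsilon$. By part 2, it obeys the bound of part 1 up to a factor of two.

**Corollary V.3.** *Under the assumptions of Theorem V.2, with probability at least $1-2/N$,*

$$\frac{c\,\kappa}{\log N}\le\frac{c'}{\sqrt{1-\mu^2}\,\log N}\le\operatorname{cond}(x)\le\kappa\log^{C_0}N.$$

*Up to logarithmic factors, the best length is $N^{2/3}$ for $p=0$, with condition number $N^{1/3}$. For $p\ge1$, the best length and the best condition number are both $N^{1/2}$.*

The next statement allows the shape of the window to depend on $N$.

**Corollary V.4.** *Let $g[0],\dots,g[N-1]$ be any nonnegative log-concave sequence of unit norm whose support is an interval. For a Gaussian signal, $\operatorname{cond}(x)\ge cN^{1/3}/\log N$ with probability at least $1-1/N$. Hence the rectangular window of length $\lfloor N^{2/3}\rfloor$, with $L=1$, is optimal in this class up to logarithmic factors.*

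Both corollaries are proved in Section VI-C.

## VI. Proofs

### A. Proof of Theorem V.1

Choose $\nu\neq0$ with $|A_g(\nu)|=\mu$, and put

$$g_\pm=S_\nu^{\pm1}g-(g^*S_\nu^{\pm1}g)g,\qquad\|g_\pm\|=\sqrt{1-\mu^2}.$$

Let $\sigma=C\sqrt{\log N/N}$. With probability at least $1-1/N$,

$$|(S_\lambda v)^*x|\le\sigma\|v\|\quad\text{for all }\lambda\text{ and all }v\in\{g,g_+,g_-\},\tag{VI.1}$$

and also $|\|x\|^2-1|\le0.1$ and $|x^*S_\nu x|\le0.1$. The first claim follows from Gaussian tails and a union bound. The other two follow from Bernstein's inequality for Gaussian quadratic forms, since $\operatorname{tr}S_\nu=0$.

Choose $U\in\{S_\nu,jS_\nu\}$ with $\operatorname{Re}x^*U^2x\ge0$. Let $K=U+U^*$ and $u_t=e^{jtK}x$ for $0\le t\le1/6$. We have $\|Kx\|^2\ge1.8$ and $|x^*Kx|\le0.2$, so the component of $Kx$ orthogonal to $x$ has norm at least one. Since $\|u_t-x-jtKx\|\le3t^2$,

$$d(u_t,x)\ge t-3t^2\ge t/2.$$

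The matrix $e^{jtK}$ is a combination of time-frequency shifts whose coefficients have total modulus at most $e^{2t}<2$. Therefore (VI.1) holds for $u_t$ with $2\sigma$ in place of $\sigma$.

Let $h=S_\lambda g$. By (II.1), $Kh=(h^*Kh)h+h'$, where $h'$ is a sum of unimodular multiples of $S_\lambda g_+$ and $S_\lambda g_-$. As $h^*Kh$ is real,

$$\Big|\frac{d}{dt}|h^*u_t|^2\Big|\le2|h^*u_t|\,|h'^*u_t|\le16\sigma^2\sqrt{1-\mu^2}.$$

Integrating and summing over the grid gives $\|Z_{u_t}-Z_x\|_{(L)}\le Ct\sqrt{1-\mu^2}\log N$. Take the largest $t\le1/6$ for which this bound is at most $\varepsilon$. ∎

### B. Proof of Theorem V.2

The proof uses five lemmas. Throughout, $C_0$ is large enough that $W$, and also $W/L$ when $L>1$, dominates the fixed powers of $\log N$ that occur. In particular, $4b\le N/L$.

Let $Q_i=B_i-B_i$. The first lemma shows that $A_g$ is small on only a small fraction of these boxes.

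**Lemma VI.1.** *There are thresholds $\eta_2=c(\delta/V)^{p+1}$ and $\eta_3=c\delta/W$ for which the symmetric sets $E_i=\{\lambda\in Q_i:|A_g(\lambda)|<\eta_i\}$ and the window satisfy:*

1. *$|A_g(\ell,k)|\ge c$ for $|\ell|\le W/2$ and $|k|\le N/(4W)$.*
2. *$|E_2|\le C\delta|B_2|$.*
3. *If $p=0$, then $|E_3|\le C\delta|B_3|$.*
4. *If $p\ge2$, then $|A_g(\ell,k)|\le C\big(N/(W|k|)\big)^3$ for $|\ell|\le W/2$ and $0<|k|\le N/2$.*

*Proof.* See Appendix A.

Randomness enters only through the next lemma. Let $B_0=[2a]\times[\lceil N/(4W)\rceil]$, so that $|B_0|\le N$, and define

$$\beta(\Omega)=\Big\|\sum_{\lambda\in\Omega}S_\lambda xx^*S_\lambda^*\Big\|.$$

This quantity is monotone in $\Omega$ and invariant under translations of $\Omega$.

**Lemma VI.2.** *With probability at least $1-1/N$,*

$$\tfrac12I\preceq\Phi_1(x)\Phi_1(x)^*\preceq2I,\tag{VI.2}$$

$$\beta(\Omega)\le C(1+|\Omega|/N)\log N\quad\text{for }\Omega\in\{B_0,E_2,E_3\}.\tag{VI.3}$$

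*Proof.* See Appendix B.

From now on, $x$ is any signal satisfying (VI.2) and (VI.3). Taking traces gives $1/2\le\|x\|^2\le2$. The bounds (VI.2) also hold for $B_2$, $B_3$ and $[2a]\times[b]$, because their normalized frame operators are averages of unitary conjugates of that of $B_1$.

For $X\succeq0$ and $H=X-xx^*$, define

$$\Delta_i=\frac{\|G_i(H)\|_F}{\sqrt N},\qquad \Sigma_i^2=\sum_{(\ell,k)\in Q_i}w_i(\ell)\,|A_g(\ell,k)A_H(\ell,k)|^2.$$

Here $\Sigma_i$ is needed only for $i=2,3$, with weights $w_2(\ell)=1-|\ell|/(2a)$ and $w_3(\ell)=1-|\ell|/a$. The following lemma replaces admissibility.

**Lemma VI.3.** *For every $X\succeq0$, we have $\Delta_2\le C\eta_2^{-1}\Sigma_2$. If $p=0$, then also $\Delta_3\le C\delta^{-1}\sqrt{W\log N}\,\Sigma_3$.*

*Proof.* See Appendix C.

For $L=1$, identity (II.3) gives $\Sigma_i\le\|Z_H\|_{(1)}$. For larger hops we must control the aliasing.

**Lemma VI.4.** *If $p\ge2$, then every $X\succeq0$ satisfies*

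$$\Sigma_2\le\|Z_H\|_{(L)}+C\,\frac{L\log N}{W}\,\Delta_2.$$

*Proof.* See Appendix D.

The last lemma is a quantitative form of Proposition III.1. Let $\Pi$ project onto the orthogonal complement of $x$, and put $\tau_i(X)=N^{-1}\operatorname{tr}(P_i^\perp G_i(X))$.

**Lemma VI.5.** *Every $X\succeq0$ satisfies $\operatorname{tr}(\Pi X)\le C\sum_i\theta_i\tau_i(X)$.*

*Proof.* See Appendix E.

We now prove the theorem, ignoring the index $i=3$ when $\theta_3=0$.

*The feasible set.* The set $\mathcal K$ contains $xx^*$, and each $X\in\mathcal K$ has $\|Z_H\|_{(L)}\le2\varepsilon$. Lemma VI.3 then gives $\Delta_2\le C\eta_2^{-1}\varepsilon$. For $L>1$, we use Lemma VI.4 and absorb its last term, which is possible because $W/L\ge C\eta_2^{-1}\log N$.

Since $G_1(H)$ is four times a submatrix of $G_2(H)$, we have $\Delta_1\le4\Delta_2$. The diagonal of $G_2(H)$ gives $|\operatorname{tr}H|\le\sqrt{\rho_2}\,\Delta_2$. In particular, $\mathcal K$ is compact.

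Let $\bar\Delta_i$ be the maximum of $\Delta_i$ over $\mathcal K$. Using the bound for $\Delta_3$ and $\sqrt W\le\kappa$, we obtain

$$\sum_i\theta_i\bar\Delta_i^2\le\Lambda^2,\qquad \max_{X\in\mathcal K}|\operatorname{tr}X-\|x\|^2|\le\Lambda,\qquad\Lambda:=\kappa\varepsilon\log^CN.\tag{VI.4}$$

The exponent $C$ does not depend on $C_0$.

*The estimated projectors.* Fix $i$ and omit it from the notation. Put $G_x=G(xx^*)$, so that $\frac12P\preceq G_x\preceq2P$ and $P$ has rank $N$. The matrix $\hat G=\hat PG(X_1)$ is a best approximation of $G(X_1)$ of rank at most $N$. Hence $\|\hat G-G_x\|_F\le2\sqrt N\bar\Delta$. Since $\hat P^\perp\hat G=0$,

$$\|\hat P^\perp P\|_F\le2\|\hat P^\perp G_x\|_F\le4\sqrt N\bar\Delta.$$

The two projectors have equal rank, and therefore

$$\operatorname{tr}(\hat P^\perp G_x)\le2\|\hat P^\perp P\|_F^2=\|P-\hat P\|_F^2\le32N\bar\Delta^2.\tag{VI.5}$$

*The second program.* By (VI.4) and (VI.5), the objective of Step 3 is at most $32\Lambda^2$ at $xx^*$, and hence also at $X_2$. Squaring $P^\perp=\hat P^\perp+(\hat P-P)$ gives

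$$P^\perp\preceq2\hat P^\perp+2(P-\hat P)^2.$$

Moreover, since $\|P-\hat P\|\le1$,

$$\operatorname{tr}\big((P-\hat P)^2G(X_2)\big)\le2\|P-\hat P\|_F^2+\|P-\hat P\|_F\|G(X_2)-G_x\|_F\le CN\bar\Delta^2.$$

It follows that $\sum_i\theta_i\tau_i(X_2)\le C\Lambda^2$. Lemma VI.5 yields $\operatorname{tr}(\Pi X_2)\le C\Lambda^2$.

*Rounding.* Suppose that $\Lambda$ is below a small constant. The top eigenvalue of $X_2$ is at least $\operatorname{tr}X_2-\operatorname{tr}(\Pi X_2)\ge1/4$, so $\|\Pi v\|^2\le4\operatorname{tr}(\Pi X_2)\le C\Lambda^2$. Together with the trace bound in (VI.4), this gives $d(\hat x,x)\le C\Lambda$. For larger $\Lambda$, we have $d(\hat x,x)\le\sqrt{2+\Lambda}+\sqrt2\le C\Lambda$. This proves part 1.

For part 2, take any $u$, and set $Y=Z_u$ and $\varepsilon=\|Z_u-Z_x\|_{(L)}$. We may choose $X_1=uu^*$. Each $G_i(uu^*)$ has rank at most $N$, so the nonnegative objective of Step 3 vanishes at $uu^*$. Thus $u$ is a possible output, and part 1 applies. ∎

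### C. Proofs of Corollaries V.3 and V.4

For every $\nu\ne0$ and every scalar $z$,

$$1-\mu^2\le1-|A_g(\nu)|^2\le\|S_\nu g-zg\|^2.\tag{VI.6}$$

For a standard window, take $z=1$. The choice $\nu=(0,1)$ gives the bound $(2\pi W/N)^2$. The choice $\nu=(1,0)$ gives

$$c_W^2\big(C/W+\gamma(0)^2+\gamma(1-1/W)^2\big),$$

which is $O(1/W)$ for $p=0$ and $O(1/W^2)$ for $p\ge1$. Hence $(1-\mu^2)^{-1/2}\ge c\kappa$. Theorem V.1, with $\varepsilon$ small, and Theorem V.2 now give Corollary V.3. The lower bound also covers windows shorter than $\log^{C_0}N$.

For Corollary V.4, let $M=g[n_0]^2$ be the maximum of $g^2$, and let $r=\lceil e/M\rceil$. Extend $g$ by zero to $\mathbb Z$. Monotonicity on each side of $n_0$ gives $g[n_0\pm r]^2\le1/r\le M/e$. Log-concavity then gives $g[n]^2\le Me^{-|n-n_0|/r}$ for $|n-n_0|\ge r$. Consequently,

$$\sum_n(n-n_0)^2g[n]^2\le C/M^2.$$

Taking $\nu=(0,1)$ and $z=\omega^{n_0}$ in (VI.6) yields $1-\mu^2\le C/(MN)^2$. The cyclic total variation of $g$ is at most $2\sqrt M$, so $\nu=(1,0)$ and $z=1$ yield $1-\mu^2\le2M$. The smaller of these two bounds is $O(N^{-2/3})$, and Theorem V.1 completes the proof. ∎

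## VII. Discussion

Two motions of the signal determine the conditioning for standard windows. A short window barely detects a shift by one frequency bin, and a long window barely detects a shift by one sample. A jump in the window makes the second motion more visible. Theorem V.2 shows that no other perturbation, small or large, is worse by more than logarithmic factors.

These factors are large: our $\eta_2^{-1}$ has order $\log^{3(p+1)(p+4)}N$. The results identify exponents, and do not give a numerical design rule for short signals. They also concern worst-case noise of bounded energy. Independent noise spreads over many directions and may favor a different window length. We make no claim about the convergence of gradient methods.

Two questions remain open. The first is the effect of the hop when $p\le1$, where the aliasing is too large for Lemma VI.4. The second is whether $(1-\mu^2)^{-1/2}$ gives the condition number at complex Gaussian signals for every window. Theorem V.1 proves the lower half of that statement.

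## Appendix

### A. Proof of Lemma VI.1

Since $|A_g(-\lambda)|=|A_g(\lambda)|$, we may assume $0\le\ell\le W/2$. Put $s=\ell/W$ and $\xi=kW/N$, and let $f_s(t)=\gamma(t)\gamma(t-s)$ on $[s,1]$. Then

$$A_g(\ell,k)=c_W^2\sum_{n=\ell}^{W-1}f_s(n/W)\,\omega^{kn}.\tag{A.1}$$

All estimates below are uniform in $s$.

*Part 1.* The phases in (A.1) lie in an arc of length $\pi/2$, and the coefficients are nonnegative. Thus $|A_g(\ell,k)|\ge2^{-1/2}A_g(\ell,0)\ge c$.

*Part 2.* On $Q_2$ we have $|\xi|\le3V$. Comparing the sum with an integral gives

$$A_g(\ell,k)=c_W^2W\Big(\int_s^1f_s(t)e^{2\pi j\xi t}\,dt+O(V/W)\Big).$$

Derivatives of $f_s$ of order below $p$ vanish at both endpoints. The $p$th derivative has the endpoint values

$$\alpha_0=\gamma^{(p)}(0)\gamma(s),\qquad\alpha_1=\gamma^{(p)}(1)\gamma(1-s).$$

The definition of $p$ and the positivity of $\gamma$ imply $\max(|\alpha_0|,|\alpha_1|)\ge cs^p$, with $s^0=1$. Put $\phi=2\pi\xi(1-s)$. For $|\xi|\ge1$, integrating by parts $p+2$ times shows that the integral has modulus

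$$|2\pi\xi|^{-p-1}\big(|\alpha_1e^{j\phi}-\alpha_0|+O(1/|\xi|)\big).$$

Since $\alpha_0$ and $\alpha_1$ are real,

$$|\alpha_1e^{j\phi}-\alpha_0|\ge\max(|\alpha_0|,|\alpha_1|)\,|\sin\phi|.\tag{A.2}$$

Therefore $|A_g(\ell,k)|\ge c(\delta/V)^{p+1}$ whenever

$$s\ge\delta,\qquad|\xi|\ge\delta V=\delta^{-p-2},\qquad|\sin\phi|\ge\delta.$$

The first two conditions exclude $O(\delta Wb)$ points. Fix $k$ satisfying the second. As $\ell$ varies, $\phi$ moves in steps of $2\pi|\xi|/W\le\delta$ through an interval of length at most $\pi|\xi|$. It passes near $O(|\xi|)$ zeros of the sine, and each zero excludes $O(\delta W/|\xi|)$ values of $\ell$. The total number of excluded points is $O(\delta Wb)=O(\delta|B_2|)$.

*Part 3.* Put $\zeta=\omega^k$. The first and second differences of $f_s(n/W)$ are $O(1/W)$ and $O(1/W^2)$. For $\zeta\ne1$, two summations by parts give

$$(1-\zeta)\,c_W^{-2}A_g(\ell,k)=\alpha_0\zeta^\ell-\alpha_1\zeta^W+O\big(1/(W|1-\zeta|)\big).$$

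By (A.2), $|A_g(\ell,k)|\ge c\delta/W$ whenever

$$|1-\zeta|\ge\delta,\qquad|\sin(2\pi k(W-\ell)/N)|\ge\delta.$$

The first condition excludes $O(\delta N)$ values of $k$. For the second, let $q$ be the reduced denominator of $2(W-\ell)/N\in(0,1]$. As $k$ varies, $2k(W-\ell)/N$ is equidistributed over the multiples of $1/q$ modulo one. The excluded fraction is thus at most $C\delta+1/q$. At most $\delta^{-2}\le\delta W$ values of $\ell$ have $q<1/\delta$. Hence $O(\delta WN)$ points are excluded in total.

*Part 4.* Extend $f_s$ by zero. It vanishes with its first derivative at both endpoints, so $|\widehat{f_s}(\xi)|\le C|\xi|^{-3}$. Poisson summation in (A.1) gives

$$|A_g(\ell,k)|\le C\sum_{m\in\mathbb Z}|W(m-k/N)|^{-3}\le C\big(N/(W|k|)\big)^3.\qquad∎$$

### B. Proof of Lemma VI.2

We use the matrix Gaussian series inequality [19, Theorem 1.5]. For fixed $d_1\times d_2$ matrices $M_n$ and independent standard normal variables $\xi_n$,

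$$\Pr\Big(\Big\|\sum_n\xi_nM_n\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_nM_nM_n^*\Big\|,\Big\|\sum_nM_n^*M_n\Big\|\Big\}.$$

Splitting into real and imaginary parts gives the same bound for complex Gaussians. Let $q=\log N$, and write $\|M\|_{L^q}=(\mathbb E\|M\|^q)^{1/q}$. For $d_1,d_2\le N^2$, integration of the tail gives

$$\Big\|\sum_n\xi_nM_n\Big\|_{L^q}\le C\sqrt{vq}.\tag{B.1}$$

The matrix $[S_\lambda x]_{\lambda\in\Omega}$ is such a series, with $M_n=N^{-1/2}[S_\lambda\mathbf e_n]_{\lambda\in\Omega}$. Its two variance matrices are $(|\Omega|/N)I$ and $I$. Its squared norm is $\beta(\Omega)$, so (VI.3) fails with probability at most $3N^{-2}$ for a suitable constant.

For (VI.2), omit the index $1$ and put $\mathcal T(H)=\rho^{-1}\sum_{\lambda\in B}S_\lambda HS_\lambda^*$. Then

$$\mathcal T(yz^*)=\Phi(y)\Phi(z)^*,\qquad\mathcal T(I)=NI,\qquad\sum_n\Phi(\mathbf e_n)^*\Phi(\mathbf e_n)=\frac N\rho I.\tag{B.2}$$

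Let $x'$ be an independent copy of $x$. The signals $y=(x+x')/\sqrt2$ and $z=(x-x')/\sqrt2$ are independent copies of $x$, and $xx^*-x'x'^*=yz^*+zy^*$. Jensen's inequality gives

$$\|\mathcal T(xx^*)-I\|_{L^q}\le2\|\mathcal T(yz^*)\|_{L^q}.$$

Conditionally on $z$, the last matrix is a Gaussian series with $M_n=N^{-1/2}\mathcal T(\mathbf e_nz^*)$. By (B.2), its variance parameter satisfies

$$\sqrt v=\max\{\rho^{-1/2}\|\Phi(z)\|,\ \|R\|\},\qquad R=[M_0,\dots,M_{N-1}].$$

The variance computation for (VI.3), together with (B.1), gives $\|\Phi(z)\|_{L^q}\le C\sqrt q$.

The matrix $R$ is itself a Gaussian series in $\sqrt N\,\overline{z[m]}$. Its coefficients are the block rows $R_m=N^{-1}[\mathcal T(\mathbf e_n\mathbf e_m^*)]_n$, and (B.2) gives $\sum_mR_mR_m^*=\rho^{-1}I$. The other variance is the squared norm of the matrix obtained by stacking the $R_m$. We have

$$\mathcal T(\mathbf e_n\mathbf e_m^*)=\rho^{-1}\Big(\sum_{k\in[b]}\omega^{k(n-m)}\Big)\sum_{\ell\in[a]}\mathbf e_{n+\ell}\mathbf e_{m+\ell}^*.$$

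Each absolute row sum and column sum of the stacked matrix is therefore at most

$$\frac1{N\rho}\sum_{t\in\mathbb Z_N}\Big|\sum_{k\in[b]}\omega^{kt}\Big|\le\frac{C\log N}\rho\le\rho^{-1/2}.$$

The Schur test bounds its norm by the same quantity. Thus (B.1) gives $\|R\|_{L^q}\le C\sqrt{q/\rho}$.

Applying (B.1) conditionally on $z$, we conclude that $\|\mathcal T(xx^*)-I\|_{L^q}\le Cq/\sqrt\rho$. Since $\rho\ge c\log^9N$, Markov's inequality bounds the probability that $\|\mathcal T(xx^*)-I\|>1/2$ by $(Cq/\sqrt\rho)^q\le N^{-2}$. ∎

### C. Proof of Lemma VI.3

Fix $i$, omit it from the notation, and put $D=G(H)$ and $\Phi=\Phi(x)$. We have $P=\Phi^*(\Phi\Phi^*)^{-1}\Phi$. If $I_\Omega$ is the coordinate projector onto $\Omega\subset B$, then (VI.2) gives

$$\|PI_\Omega\|^2=\|I_\Omega P\|^2\le2\beta(\Omega)/\rho.\tag{C.1}$$

Write $D=D'+D''$, where $D''$ contains the entries with $\lambda'-\lambda\in E$ and $D'$ contains the rest. Each column of $D''$ is supported in a translate of $E$. Hence

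$$\|PD\|_F\le\|D'\|_F+\sqrt{2\beta(E)/\rho}\,\|D\|_F.\tag{C.2}$$

Next, decompose

$$D=R+M+M^*,\qquad R=P^\perp DP^\perp,\qquad M=PD(I-P/2).$$

Then $M=PM$ and $\|M\|_F\le\|PD\|_F$. The assumption $X\succeq0$ gives $R=P^\perp G(X)P^\perp\succeq0$.

Cut the frequency side of $B$ into consecutive intervals of $\lceil N/(4W)\rceil$ points, the last possibly shorter. This partitions $B$ into $J\le C\rho$ cells, each contained in a translate of $B_0$. Let $D^0$ be the block diagonal part of $D$ for this partition.

Since $R\succeq0$, its blocks have the form $R_{rs}=U_r^*U_s$. Thus

$$\|R_{rs}\|_F^2=\operatorname{tr}(U_rU_r^*U_sU_s^*)\le\|R_{rr}\|_F\|R_{ss}\|_F.$$

Also, (C.1) and $M=PM$ give $\sum_r\|M_{rr}\|_F^2\le2\rho^{-1}\beta(B_0)\|M\|_F^2$. It follows that

$$\|R\|_F\le\sum_r\|R_{rr}\|_F\le\sqrt J\Big(\|D^0\|_F+2\sqrt{2\beta(B_0)/\rho}\,\|PD\|_F\Big).$$

Using $\beta(B_0)\le C\log N$ and (C.2), we obtain

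$$\|D\|_F\le C\sqrt\rho\,\|D^0\|_F+C\sqrt{\log N}\,\|D'\|_F+C\sqrt{\frac{\beta(E)\log N}{\rho}}\,\|D\|_F.$$

By Lemma VI.1 and (VI.3), the last coefficient is at most $C\log N\sqrt{\rho^{-1}+\delta}=O(\log^{-1/2}N)$. That term can be absorbed into the left side.

A difference $(\ell,k)$ occurs in at most $w(\ell)\rho N$ entries of $D$, each of modulus $\rho^{-1}|A_H(\ell,k)|$. The differences occurring in $D^0$ have $|A_g|\ge c$ by Lemma VI.1(1). Those occurring in $D'$ have $|A_g|\ge\eta$. Therefore

$$\|D^0\|_F^2\le\frac{CN}\rho\Sigma^2,\qquad\|D'\|_F^2\le\frac N{\rho\eta^2}\Sigma^2,\qquad \Delta^2\le C\Big(1+\frac{\log N}{\rho\eta^2}\Big)\Sigma^2.$$

For $i=2$, use $\rho_2\ge\log N$. For $i=3$, use $\rho_3\eta_3^2\asymp\delta^2/W$. ∎

### D. Proof of Lemma VI.4

We first show that $A_H$ grows at most quadratically away from $Q_2$, in a local mean square sense.

Let $\Psi(u)=\Phi_{[2a]\times[b]}(u)$ and $S=S_{(0,b)}$, so that

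$$\sqrt2\,\Phi_2(u)=[\Psi(u),\ S\Psi(u)].$$

Write $\Psi=\Psi(x)$, let $\Psi^\dagger$ be its pseudoinverse, and set

$$K=\Psi^\dagger S\Psi+(I-\Psi^\dagger\Psi).$$

Then $\Psi K=S\Psi$. For every $s\in\mathbb Z$, the power $K^s$ is obtained by replacing $S$ with $S^s$ in this formula. By (VI.2), $\|K^s\|\le2$.

Write $X=\sum_mu_mu_m^*$, and define

$$F_s=\sum_m\Psi(u_m)^*S^s\Psi(u_m)-\Psi^*S^s\Psi,\qquad U_s=F_{s+1}-F_sK.$$

Let $D=G_2(H)$. The matrices $F_0$ and $F_1$ are twice submatrices of $D$.

Put $\Xi(u)=S\Psi(u)-\Psi(u)K$, and let $\Xi$ be the vertical stack of the matrices $\Xi(u_m)$. Since $\Xi(x)=0$,

$$\Xi^*\Xi=2\begin{bmatrix}-K\\ I\end{bmatrix}^*D\begin{bmatrix}-K\\ I\end{bmatrix},\qquad U_s-K^*U_{s+1}=\Xi^*(I\otimes S^{s+1})\,\Xi.$$

For any unitary $O$, the Cauchy–Schwarz inequality gives $\|\Xi^*O\,\Xi\|_F\le\|\Xi^*\Xi\|_F$. Hence $\|U_s-K^*U_{s+1}\|_F\le10\|D\|_F$.

For $s\ge0$, we have the telescoping identities

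$$(K^*)^sU_s=U_0-\sum_{r\in[s]}(K^*)^r(U_r-K^*U_{r+1}),\qquad F_s=F_0K^s+\sum_{r\in[s]}U_rK^{s-1-r}.$$

They give $\|U_s\|_F\le C(1+s)\|D\|_F$, and then $\|F_s\|_F\le C(1+s)^2\|D\|_F$. Negative $s$ are covered by $F_{-s}=F_s^*$.

For $|k-sb|\le b/2$, at least $w_2(\ell)ab$ entries of $F_s$ correspond to the point $(\ell,k)$. Each has modulus $2\rho_2^{-1}|A_H(\ell,k)|$. Consequently,

$$\sum_{|\ell|<2a}\ \sum_{|k-sb|\le b/2}w_2(\ell)|A_H(\ell,k)|^2\le CV(1+|s|)^4\Delta_2^2.\tag{D.1}$$

Now consider the aliased box $Q_2+(0,rN/L)$, where $0<|r|\le L/2$. Since $4b\le N/L$, its frequencies lie at distance at least $|r|N/(2L)$ from $N\mathbb Z$. Lemma VI.1(4) gives $|A_g|\le C(L/(W|r|))^3$ there. The box is covered by $O(1)$ of the strips in (D.1), each with $1+|s|\le C|r|W/(LV)$. The $w_2$-weighted $\ell^2$ norm of $A_gA_H$ on it is therefore at most

$$C\Big(\frac L{W|r|}\Big)^3\sqrt V\Big(\frac{|r|W}{LV}\Big)^2\Delta_2\le\frac{CL}{W|r|}\Delta_2.$$

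The frequencies of $Q_2$ are distinct modulo $N/L$. Restrict the outer sums in (II.3) to $Q_2$, insert the weight $w_2\le1$, and separate the term $r=0$ by the triangle inequality. Summing the last bound over $r\neq0$ proves the lemma. ∎

### E. Proof of Lemma VI.5

Both sides are linear in $X$, so it suffices to take $X=uu^*$. For a set $B$ and a matrix $T$, put

$$r_B(T)=\frac1{|B|}\sum_{\lambda\in B}\|S_\lambda u-TS_\lambda x\|^2=\frac1N\|\Phi_B(u)-T\Phi_B(x)\|_F^2.$$

By least squares, $\min_Tr_{B_i}(T)=\tau_i$. Let $T_i$ attain this minimum. By (VI.2), any two matrices $T,T'$ satisfy

$$N^{-1}\|T-T'\|_F^2\le4r_{B_1}(T)+4r_{B_1}(T').\tag{E.1}$$

Set $\Omega_2=B_1$ and $\Omega_3=\{0\}\times\mathbb Z_N$. For $i=2,3$,

$$r_{B_1}(S_\nu^*T_iS_\nu)=r_{\nu+B_1}(T_i),$$

and the average of this quantity over $\nu\in\Omega_i$ is at most $4\tau_i$. For $i=2$, this holds because $\nu+B_1\subset B_2$ and $|B_2|=4|B_1|$. For $i=3$, the translates cover $B_3$ uniformly. Hence (E.1) gives

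$$\frac1{|\Omega_i|}\sum_{\nu\in\Omega_i}\frac1N\|S_\nu T_1S_\nu^*-T_i\|_F^2\le4\tau_1+16\tau_i.\tag{E.2}$$

The left side can only decrease if $T_i$ is replaced by the mean of the matrices $S_\nu T_1S_\nu^*$. Expand $T_1=\sum_{t,f}c_{t,f}S_{(t,f)}$, and put $D_n(f)=n^{-1}\sum_{m\in[n]}\omega^{mf}$. By (II.1) and orthogonality, the two cases of (E.2) yield

$$\sum_{t,f}|c_{t,f}|^2\big(1-|D_a(f)|^2|D_b(t)|^2\big)\le4\tau_1+16\tau_2,\tag{E.3}$$

$$\sum_{t\ne0}\sum_f|c_{t,f}|^2\le4\tau_1+16\tau_3.\tag{E.4}$$

We claim that $1-|D_n(f)|^2\ge\frac12(n/N)^2$ for $2\le n\le N$ and $0<|f|\le N/2$. If $n|f|\le N/2$, this follows from

$$1-|D_n(f)|^2=\frac2{n^2}\sum_{m,m'\in[n]}\sin^2\frac{\pi f(m-m')}N$$

and the bound $|\sin\pi y|\ge2|y|$ for $|y|\le1/2$. Otherwise, $|D_n(f)|\le1/(n\sin(\pi/2n))\le2^{-1/2}$.

Thus (E.3) bounds the sum of $|c_{t,f}|^2$ over $f\ne0$ by $C(N/W)^2(\tau_1+\tau_2)$. For the terms with $t\ne0$, use (E.4) when $p=0$. When $p\ge1$, use (E.3) and $N/b\le W$. In both cases,

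$$\sum_{(t,f)\ne(0,0)}|c_{t,f}|^2\le C\sum_i\theta_i\tau_i.$$

Finally, the upper frame bound in (VI.2) gives

$$\|\Pi u\|^2\le\|u-c_{0,0}x\|^2=r_{B_1}(c_{0,0}I)\le2\tau_1+4\sum_{(t,f)\ne(0,0)}|c_{t,f}|^2\le C\sum_i\theta_i\tau_i.\qquad∎$$
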